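# Tverberg numbers of generalized vector quasi-equilibrium problems on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many criteria a vector equilibrium problem needs in order to have a point that is a weak solution for each of $r\ge2$ disjoint groups of criteria. Consider generalized vector quasi-equilibrium problems with continuous quasi-convex data on a compact convex subset of an $n$-dimensional Hadamard manifold. If $r$ is a prime power, the answer is $(r-1)(n+1)+1$. For every other $r$ it lies between $r(n-3)+1$ and $r(n+1)-1$, and the lower bound holds already for smooth strongly convex vector optimization. For such $r$ and every $d\ge4$ we also obtain a polynomial map from the simplex with $r(d-3)$ vertices to $\mathbb R^d$ under which no $r$ pairwise disjoint faces have a common image point. This is within $4r-1$ vertices of the size conjectured by Blagojević, Frick and Ziegler. The proof uses étale cohomology in the characteristics dividing $r$.

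**Keywords** Hadamard manifold · Generalized vector quasi-equilibrium problem · Vector optimization problem · Topological Tverberg problem · Étale cohomology

## 1 Introduction

Equilibrium problems in the sense of Blum and Oettli [1] give a common language for optimization and variational inequalities. Németh [2] and Colao et al. [3] carried the existence theory to Hadamard manifolds. Li and Huang [4] treated the generalized vector quasi-equilibrium problem (GVQEP) there, with $p$ criteria, a moving constraint set and a set-valued vector field. Their solutions are weak: no feasible point improves all criteria at once. A solution for the first criterion alone already qualifies, so existence does not reflect the interaction of the criteria. We therefore ask for a point that is a weak solution for each of $r$ pairwise disjoint groups of criteria.

For squared Euclidean distances, Tverberg's theorem [5] says that $(r-1)(n+1)+1$ criteria suffice. Nonlinear versions of that theorem depend on the arithmetic of $r$. A continuous map from the $N$-simplex $\Delta_N$ to $\mathbb R^d$ is an *almost $r$-embedding* if no $r$ pairwise disjoint faces have a common image point. For $N=(r-1)(d+1)$ there is none when $r$ is a prime power [6–8]. For all other $r$ there is one when $d\ge2r+1$ [9–11]. For these $r$ and $d>r$, Blagojević, Frick and Ziegler [10, Conjecture 5.5] conjectured that the largest possible $N$ is $r(d+1)-2$. The upper bound in this conjecture is the subject of the preprint [12]. The best published construction for large $d$ known to us, by Avvakumov, Karasev and Skopenkov [13], gives

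$$N=r(d+1)-r\left\lceil\frac{d+2}{r+1}\right\rceil-2,$$

which misses the conjectured value by an amount linear in $d$.

In this paper we study the least number $T(M,r)$ of criteria that guarantees an $r$-fold solution on an $n$-dimensional Hadamard manifold $M$, under the compactness, continuity and convexity assumptions of Definition 3.1. We prove that $T(M,r)=(r-1)(n+1)+1$ if $r$ is a prime power, and that otherwise

$$r(n-3)+1\le T(M,r)\le r(n+1)-1.$$

Thus $T(M,r)$ is determined up to an error independent of dimension and curvature. The main result is the lower bound. It comes from almost $r$-embeddings with $N=r(d-3)-1$.

The idea is that numbers with sum $1$ cannot be divided into $r$ groups with equal sums in a field whose characteristic $\ell$ divides $r$. Étale cohomology turns this remark into a topological construction at every prime other than $\ell$. If $r$ has two prime divisors, all primes are covered, and a local-to-global argument produces an actual map. Using positive characteristic to construct maps of completed spaces goes back to Quillen, Sullivan [14] and Friedlander [15].

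## 2 Preliminaries

Throughout, $M$ is a Hadamard manifold of dimension $n\ge1$, convexity in $M$ is geodesic convexity, and $[m]=\{1,\dots,m\}$. A global orthonormal frame identifies each $T_xM$ with $\mathbb R^n$. The metric projection onto a nonempty closed convex set $C$ is denoted by $P_C$.

**Lemma 2.1** *If $R=\exp_x^{-1}P_C(x)$, then $\langle R,\exp_x^{-1}y\rangle\ge\|R\|^2$ for all $y\in C$.*

*Proof* Put $c=P_C(x)$. Add the standard comparison inequalities $d^2(c,y)\ge\|R\|^2+d^2(x,y)-2\langle R,\exp_x^{-1}y\rangle$ and $d^2(x,y)\ge\|R\|^2+d^2(c,y)$. □

Next we recall some homotopy theory. Fix $m\ge1$. Let $\Delta\subset\mathbb R^m$ be the standard simplex, and let $\Delta^\sigma$ be its face with vertex set $\sigma$.

**Definition 2.1** A *diagram* $D$ is a family of spaces $D_\sigma$, $\emptyset\ne\sigma\subseteq[m]$, with compatible maps $D_\sigma\to D_\tau$ for $\sigma\subseteq\tau$. It is called

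(i) *finite* if every $D_\sigma$ has the homotopy type of a finite complex;

(ii) *admissible* if every $D_\sigma$ is simply connected with finitely generated homotopy groups;

(iii) *$q$-finite*, for a prime $q$, if it is admissible and has only finitely many nonzero homotopy groups, all finite $q$-groups.

We invert the objectwise weak equivalences, write $\operatorname{Map}(D,Z)$ for the derived mapping space, and put $[D,Z]=\pi_0\operatorname{Map}(D,Z)$. Let $*$ be the diagram of one-point spaces. A *point* of $Z$ is an element of $[*,Z]$. Since $(\Delta^\sigma)$ is a cofibrant model of $*$, a point is represented by compatible continuous maps $\Delta^\sigma\to Z_\sigma$. A point $s$ gives a *constant* map $s_D:D\to *\to Z$.

For a diagram of abelian groups $\pi$, put $H^j(D;\pi)=[D,K(\pi,j)]$. For admissible $Z$, let $Z^j$ be its objectwise $j$-th Postnikov section, so that $Z^1\simeq *$. Let $\widehat Z_q$ be its objectwise Bousfield–Kan $q$-completion, and let $\mathbb Z_q$ denote the $q$-adic integers.

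**Proposition 2.1** [16–18] *Let $Z$ be admissible and $j\ge2$.*

(a) *There is a natural spectral sequence with finitely many columns*
$$E_1^{a,b}=\prod_{\sigma_0\subsetneq\dots\subsetneq\sigma_a}H^b(D_{\sigma_0};\pi_{\sigma_a})\ \Longrightarrow\ H^{a+b}(D;\pi).$$
*If $D$ is finite and $\pi$ is finitely generated, then $H^j(D;\pi)$ is finitely generated and $H^j(D;\pi\otimes\mathbb Z_q)=H^j(D;\pi)\otimes\mathbb Z_q$.*

(b) *$Z^j$ is the homotopy fibre of a map $\kappa_j:Z^{j-1}\to K(\pi_jZ,j+1)$. Hence $g:D\to Z^{j-1}$ lifts to $Z^j$ if and only if $\kappa_jg=0$. In that case the classes in $[D,Z^j]$ lying over $g$ form, naturally in $D$ and $Z$, a torsor under*
$$Q(D,g)=\operatorname{coker}\big(\pi_1(\operatorname{Map}(D,Z^{j-1}),g)\to H^j(D;\pi_jZ)\big).$$
*Every point of $Z^m$ lifts to $Z$.*

(c) *Completion preserves finite products and Postnikov sections of admissible diagrams, and $\pi_j\widehat Z_q=\pi_jZ\otimes\mathbb Z_q$. The diagram $\widehat Z_q$ is the homotopy limit of a tower of $q$-finite diagrams.*

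(d) *If $D$ is finite, then replacing $Z$ by $\widehat Z_q$ replaces $Q(D,g)$ by $Q(D,g)\otimes\mathbb Z_q$.*

Parts (a) and (b) are obstruction theory for diagrams [16]. The tower in (c) consists of Postnikov sections of the stages of the functorial Bousfield–Kan tower [17]. For (d), the space $\operatorname{Map}(D,Z^{j-1})$ is built from the spaces $Z^{j-1}_\sigma$ by finitely many homotopy pullbacks. Its components are therefore nilpotent of finite type, and completing $Z$ completes each of them [18, Chapters 4 and 11]. One then uses exactness of completion on finitely generated nilpotent groups.

Finally we recall the étale cohomology that we need. Let $q\ne\ell$ be primes, and fix a field isomorphism $\mathbb C\cong\overline{\mathbb Q}_\ell$. Let $\mathcal O\subset\mathbb C$ be the resulting valuation ring and $\mathfrak m$ its maximal ideal. Then $\mathcal O[1/\ell]=\mathbb C$ and $\mathcal O/\mathfrak m=\overline{\mathbb F}_\ell$. For a ring $B$, write $H^*(B)=H^*_{\text{ét}}(\operatorname{Spec}B;\mathbb F_q)$.

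**Proposition 2.2** [19, 20]

(a) *If $B$ is a finitely generated $\mathbb C$-algebra, then $H^*(B)$ is naturally the singular $\mathbb F_q$-cohomology of its space of complex points.*

(b) *If $B$ is a smooth $\mathcal O$-algebra, then $H^*(B)\to H^*(B[1/\ell])$ is an isomorphism.*

(c) *$H^*$ commutes with filtered colimits of rings.*

(d) *If $(B,I)$ is a henselian pair, then $H^*(B)\cong H^*(B/I)$.*

(e) *A polynomial ring in finitely many variables over $\overline{\mathbb F}_\ell$ has the cohomology of a point.*

Part (d) is Gabber's theorem [20]. Part (b) is smooth base change for $\iota:\operatorname{Spec}\mathbb C\to\operatorname{Spec}\mathcal O$. Indeed $R\iota_*\mathbb F_q=\mathbb F_q$, because $\mathcal O$ is strictly henselian with algebraically closed fraction field.

## 3 An $r$-fold generalized vector quasi-equilibrium problem

Let $K\subseteq M$ and $S:K\to2^K$. Let $A$ be a set-valued mapping from $K$ to a Euclidean space, with graph $\Gamma$. Through the global frame, this includes set-valued vector fields and their finite products. Let $F=(F_1,\dots,F_p):\Gamma\times K\to\mathbb R^p$.

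The problem $(\mathrm{GVQEP})_r$ is to find $\bar x\in S(\bar x)$, $\bar z\in A(\bar x)$ and pairwise disjoint nonempty sets $I_1,\dots,I_r\subseteq[p]$ such that

$$\big(F_i(\bar x,\bar z,y)\big)_{i\in I_j}\notin-\operatorname{int}\mathbb R_+^{I_j},\qquad\forall y\in S(\bar x),\ \forall j\in[r].$$

It has two familiar special cases.

(I) For $r=1$ it is the problem of [4].

(II) Let $M=\mathbb R^n$, $S\equiv K$ and $F_i=|y-a_i|^2-|x-a_i|^2$ with $a_i\in K$. A solution is then a Tverberg partition of the points $a_i$, together with a common point of the convex hulls.

**Definition 3.1** The problem is *regular* if

(i) $K$ is nonempty, compact and convex;

(ii) $S$ is continuous with nonempty closed convex values;

(iii) $A$ has compact graph and nonempty convex values;

(iv) $F$ is continuous, and for all $i$ and all $(x,z)\in\Gamma$,
$$0\notin\operatorname{conv}\{\exp_x^{-1}y:\ y\in K,\ F_i(x,z,y)<0\}.$$

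We denote by $T(M,r)$ the least $p$ for which every regular $(\mathrm{GVQEP})_r$ on $M$ has a solution.

**Lemma 3.1** *Condition (iv) holds if $K$ is compact convex, $F$ is continuous, $F_i(x,z,x)\ge0$, and each $F_i(x,z,\cdot)$ is quasi-convex.*

*Proof* Finitely many points at which $F_i(x,z,\cdot)<0$ lie in a closed convex sublevel set that does not contain $x$. By Lemma 2.1, their images under $\exp_x^{-1}$ lie in an open half-space not containing $0$. □

The next lemma uses Sarkaria's test map [21]. In case (a) we combine it with Su's labelling of a triangulation [22]. Case (b) is the usual Euler class argument [7, 8], which Karasev [23] applied to related problems about rays.

**Lemma 3.2** *Let $r\ge2$ and assume that*

(a) *$p\ge r(n+1)-1$, or*

(b) *$r$ is a prime power and $p\ge(r-1)(n+1)+1$.*

*Let $V_1,\dots,V_p$ be continuous vector fields on the closed unit ball $B\subset\mathbb R^n$ with $\langle V_i(x),x\rangle>0$ on $\partial B$. Then there are $x\in B$ and pairwise disjoint sets $I_1,\dots,I_r$ with $0\in\operatorname{conv}\{V_i(x):i\in I_j\}$ for every $j$.*

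*Proof* Let $J$ be the set of nonnegative $p\times r$ matrices with total sum $1$ and at most one nonzero entry in each row. It is a join of $p$ finite sets, hence $(p-2)$-connected. Let
$$W=\Big\{h\in(\mathbb R^{n+1})^r:\ \sum_jh_j=0\Big\},\qquad e=\dim W=(r-1)(n+1).$$
For $(\lambda,x)\in J\times B$, let $\Phi(\lambda,x)$ be the orthogonal projection of $\big(\sum_i\lambda_{ij}(V_i(x),1)\big)_j$ to $W$, and let $\Psi(\lambda,x)=\sum_{i,j}\lambda_{ij}V_i(x)$. At a common zero of $\Phi$ and $\Psi$, every column of $\lambda$ has sum $1/r$ and $\sum_i\lambda_{ij}V_i(x)=0$. It therefore suffices to find a common zero.

(a) Let $B_W$ be the unit ball of $W$, and let $\varepsilon>0$. The space $\partial B_W\times B$ has dimension $e+n-1\le p-1$. By barycentric subdivision, it has arbitrarily fine triangulations whose vertices are labelled by $[p]$, with distinct labels on each simplex.

For a vertex $(h,x)$ with label $i$, choose $j$ with $\langle h_j,(V_i(x),1)\rangle\ge0$, and send the vertex to the matrix unit $(i,j)$. Linear extension gives a map $\lambda:\partial B_W\times B\to J$. If the triangulation is fine enough, then $\langle h,\Phi(\lambda(h,x),x)\rangle\ge-\varepsilon$ everywhere.

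The map $\lambda$ extends to $B_W\times B$, because $B$ is contractible and $e-1\le p-2$. On the boundary of $B_W\times B$, the map
$$(h,x)\mapsto\big(\Phi(\lambda(h,x),x)+2\varepsilon h,\ \Psi(\lambda(h,x),x)\big)$$
is linearly homotopic to the identity through maps without zeros. So it has a zero. Let $\varepsilon\to0$ and use compactness of $J\times B$.

(b) Write $r=q^a$, and let $G=(\mathbb Z/q)^a$ permute the columns regularly. We use coefficients in $\mathbb F_q$. Since $W^G=0$, the Euler class of $W$ is nonzero in $H^e_G(\mathrm{pt})$. It stays nonzero in $H^e_G(J)$ because $J$ is $(e-1)$-connected.

This class lifts to $H^e_G(J\times B,\{\Phi\ne0\})$. The generator of $H^n(B,\partial B)$ lifts to $H^n_G(J\times B,\{\Psi\ne0\})$. If there were no common zero, their product would vanish in $H_G^{e+n}(J\times B,J\times\partial B)$. This contradicts the Künneth formula. □

**Theorem 3.1** *If $r\ge2$ and $p$ satisfy (a) or (b) of Lemma 3.2, then every regular $(\mathrm{GVQEP})_r$ on $M$ has a solution.*

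*Proof* For $x\in M$, put $R(x)=\exp_x^{-1}P_{S(P_Kx)}(x)$. This field is continuous by Berge's maximum theorem. It vanishes exactly when $x\in K$ and $x\in S(x)$.

Fix $\delta>0$. For $(x,z)\in\Gamma$, consider the vectors $w\in\mathbb R^n$ such that
$$\langle w,\exp_x^{-1}y\rangle>0\quad\text{whenever }y\in K\text{ and }F_i(x,z,y)\le-\delta.\tag{1}$$
They form a convex set, which is nonempty by (iv) and strict separation. By compactness, each of them satisfies (1) at all nearby points of $\Gamma$. A partition of unity and Tietze's theorem give bounded continuous maps $w_i(x,z)$, defined for all $x\in M$ and all $z$, that satisfy (1) on $\Gamma$.

By Cellina's approximate selection theorem [24], for each $\varepsilon>0$ there is a continuous map $z_\varepsilon$ on $K$ whose graph lies within $\varepsilon$ of $\Gamma$. Put
$$V_i(x)=R(x)+\varepsilon\,w_i\big(x,z_\varepsilon(P_Kx)\big).$$
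Fix a closed geodesic ball containing $K$ in its interior. On its boundary $R$ points strictly inward, and so does each $V_i$ for small $\varepsilon$.

Apply Lemma 3.2 to the fields $-V_i$ in normal coordinates. We obtain a point $x_\varepsilon$, disjoint sets $I_j$ and convex weights on each $I_j$ such that
$$R(x_\varepsilon)+\varepsilon\sum_{i\in I_j}\lambda_iw_i=0,\qquad j\in[r],$$
where $w_i$ is evaluated at $(x_\varepsilon,z_\varepsilon(P_Kx_\varepsilon))$. Hence $\|R(x_\varepsilon)\|=O(\varepsilon)$, and Lemma 2.1 gives
$$\sum_{i\in I_j}\lambda_i\langle w_i,\exp_{x_\varepsilon}^{-1}y\rangle\le0,\qquad\forall y\in S(P_Kx_\varepsilon).\tag{2}$$

Let $\varepsilon\to0$ along a subsequence on which the sets $I_j$ are fixed and the points and weights converge. The limit $(x,z)$ satisfies $x\in S(x)$ and $z\in A(x)$. By lower semicontinuity of $S$, inequality (2) holds in the limit for every $y\in S(x)$. By (1), no $y\in S(x)$ has $F_i(x,z,y)\le-\delta$ for all $i\in I_j$.

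Finally, let $\delta\to0$ along a subsequence with fixed sets $I_j$ and convergent $(x,z)$. Continuity of $S$ and $F$ shows that the limit is a solution. □

**Remark 3.1** Repeating the criteria and using Lemma 3.1, we recover the conclusion of [4, Theorem 3.1]. We have not used the proof given there. It relies on the identity $\mathbb R^p\setminus(-\operatorname{int}\mathbb R^p_+)=\mathbb R^p_+$, which holds only for $p=1$.

We turn to the lower bound. Let $r\ge3$. Call a tuple of vectors $(v_1,\dots,v_m)$ *$r$-divisible* if, for some map $c:[m]\to[r]$, the $r$ sums $\sum_{c(k)=j}v_k$ are equal. Empty sums are zero. Define two diagrams, with inclusions as maps:

$$X_\sigma=\Big\{v\in\mathbb C^m:\ v_k=0\text{ for }k\notin\sigma,\ \sum_kv_k=1,\ v\text{ is not $r$-divisible}\Big\},$$

$$Z_\sigma=\big\{v\in(\mathbb C^2)^m:\ v_k=0\text{ for }k\notin\sigma,\ v\text{ is not $r$-divisible}\big\}.$$

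Each $X_\sigma$ is an affine space minus finitely many affine subspaces of complex codimension $r-1$. Each $Z_\sigma$ is a vector space minus finitely many subspaces of complex codimension at least $2$. Thus $X$ and $Z$ are finite and admissible.

**Lemma 3.3** *Let $q$ be a prime. If $r$ has a prime divisor $\ell\ne q$, then $\widehat X_q$ has a point.*

*Proof* We shall show that

(I) $X$ receives compatible maps from a cofiltered system of diagrams $Y^\alpha$ such that each $\varinjlim_\alpha H^*(Y^\alpha_\sigma;\mathbb F_q)$ is the cohomology of a point;

(II) every map from some $Y^\alpha$ to a $q$-finite diagram becomes constant on a later $Y^\beta$.

To prove (I), take $\mathcal O$ and $\mathfrak m$ as in Proposition 2.2, and put
$$h=\prod_{L\subseteq[m]}\Big(1-r\sum_{k\in L}u_k\Big),\qquad B=\mathcal O[u_1,\dots,u_m,h^{-1}]\Big/\Big(\sum_ku_k-1\Big).$$
Since $\ell$ divides $r$, we have $h\equiv1\pmod{\mathfrak m}$.

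Let $B^\alpha$ run through the filtered system of étale $B$-algebras with $B^\alpha/\mathfrak mB^\alpha=B/\mathfrak mB$. Its colimit is the henselization of $B$ along $\mathfrak mB$. Put
$$B^\alpha_\sigma=B^\alpha/(u_k:k\notin\sigma),$$
and let $Y^\alpha_\sigma$ be the space of complex points of $B^\alpha_\sigma[1/\ell]$.

Each $B^\alpha_\sigma$ is smooth over $\mathcal O$. The ring $\varinjlim_\alpha B^\alpha_\sigma$ is a quotient of the henselization, so it is henselian along $\mathfrak m$. Because $h\equiv1$, its reduction modulo $\mathfrak m$ is a polynomial ring in $|\sigma|-1$ variables over $\overline{\mathbb F}_\ell$. Proposition 2.2 now gives
$$\varinjlim_\alpha H^*(Y^\alpha_\sigma;\mathbb F_q)\cong\varinjlim_\alpha H^*(B^\alpha_\sigma)\cong H^*\big(\varinjlim_\alpha B^\alpha_\sigma\big)\cong H^*(\mathrm{pt};\mathbb F_q).$$

The coordinates $u$ map $Y^\alpha_\sigma$ into $X_\sigma$. Indeed, if $u$ were $r$-divisible, some subset of its coordinates would have sum $1/r$, contrary to $h\ne0$. This proves (I).

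To prove (II), let $\pi$ be a diagram of finite abelian $q$-groups. The acyclicity in (I) extends to finite $q$-group coefficients by induction on their order. Proposition 2.1(a) then gives
$$H^*(*;\pi)\cong\varinjlim_\alpha H^*(Y^\alpha;\pi).\tag{3}$$

Let $g:Y^\alpha\to N$ with $N$ $q$-finite. We argue by induction on the Postnikov tower of $N$. Suppose that on $Y^\beta$ the induced map to $N^{j-1}$ is constant, given by a point $s$. The class $\kappa_js$ vanishes on $Y^\beta$, so it is zero by (3). Choose a lift $t$ of $s$ to $N^j$.

The map $Y^\beta\to N^j$ induced by $g$ differs from $t_{Y^\beta}$ by the action of an element of $H^j(Y^\beta;\pi_jN)$. By (3), after passing to a later index this element comes from $H^j(*;\pi_jN)$. Changing $t$ accordingly completes the induction and proves (II).

Now write $\widehat X_q$ as the homotopy limit of a tower of $q$-finite diagrams $N_i$. Each $N_i$ receives a map from $X$, so $[*,N_i]$ is nonempty by (I) and (II). It is finite by Proposition 2.1(a) and (b). Hence $\varprojlim_i[*,N_i]$ is nonempty. The natural map from $[*,\widehat X_q]$ to this inverse limit is surjective, so $\widehat X_q$ has a point. □

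Points of all completions need not, in general, come from a common point. The extra hypothesis in the next lemma removes this difficulty.

**Lemma 3.4** *Let $X$ be any finite admissible diagram and $Z$ any admissible diagram. Let $f:X\to Z$ satisfy $f\circ\mathrm{pr}_1\simeq f\circ\mathrm{pr}_2$ on $X\times X$. If $\widehat X_q$ has a point for every prime $q$, then $Z$ has a point.*

*Proof* Let $a_q$ be a point of $\widehat X_q$, and put $b_q=\widehat f_q\,a_q$. Complete the given homotopy and restrict it to $\widehat X_q\times\{a_q\}$. This shows that $\widehat f_q$ is the constant map given by $b_q$.

Write $f^j$ and $b_q^j$ for the images in the $j$-th Postnikov sections. We prove by induction that $f^j:X\to Z^j$ is constant. This is clear for $j=1$.

Suppose that $f^{j-1}\simeq s_X$ for a point $s$ of $Z^{j-1}$. Completing and composing with $a_q$ shows that the image of $s$ in $\widehat Z_q^{\,j-1}$ is $b_q^{j-1}$. This point lifts to $b_q^j$. Hence the element $\kappa_js$ of the finitely generated group $H^{j+1}(*;\pi_jZ)$ vanishes after tensoring with every $\mathbb Z_q$. It is therefore zero, and $s$ lifts to a point $t$ of $Z^j$.

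Both $f^j$ and $t_X$ lie over $s_X$. Let $\gamma\in Q(X,s_X)$ be their difference. After completion at $q$, both maps are constant, given by points lying over the image of $s$. By Proposition 2.1(b) and (d), $\gamma\otimes1$ lies in the image of
$$Q(*,s)\otimes\mathbb Z_q\longrightarrow Q(X,s_X)\otimes\mathbb Z_q.$$
This holds for every $q$, and the cokernel of $Q(*,s)\to Q(X,s_X)$ is finitely generated. So $\gamma$ comes from $Q(*,s)$. Changing $t$ by a preimage of $\gamma$, we get $f^j\simeq t_X$.

In particular $Z^m$ has a point, and this point lifts to $Z$. □

**Theorem 3.2** *Let $r\ge2$ not be a prime power. For every $m\ge1$ there are continuous maps $v_1,\dots,v_m:\Delta\to\mathbb R^4$ such that $v_k(u)=0$ whenever $u_k=0$, and $(v_1(u),\dots,v_m(u))$ is not $r$-divisible for any $u\in\Delta$.*

*Proof* Take the diagrams $X$ and $Z$ defined before Lemma 3.3. Since $r$ has two distinct prime divisors, $\widehat X_q$ has a point for every prime $q$.

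Identify $(\mathbb C^2)^m$ with $\mathbb C^m\times\mathbb C^m$, and define $f:X\to Z$ by $f(v)=(v,0)$. For $v,v'\in X_\sigma$ and $0\le t\le1$, the tuples
$$\big((1-t)v,\ tv'\big)\qquad\text{and}\qquad\big(tv',\ (1-t)v'\big)$$
belong to $Z_\sigma$. Indeed, an equal division of either would be an equal division of $v$ or of $v'$. These two paths lead from $f(v)$ through $(0,v')$ to $f(v')$, and they are compatible with inclusions of faces. Thus $f\circ\mathrm{pr}_1\simeq f\circ\mathrm{pr}_2$.

By Lemma 3.4, $Z$ has a point. It is represented by a map $v:\Delta\to Z_{[m]}$ with $v(\Delta^\sigma)\subseteq Z_\sigma$ for all $\sigma$, as required. □

**Remark 3.2** The target dimension in Theorem 3.2 does not depend on $m$. For a prime power $r$, the Borsuk–Ulam theorem of [7, 8] rules out such maps as soon as $m>4(r-1)$.

The next step uses blocks of $r$ vertices to force equal coefficients, as in Soberón's colourful partitions [25].

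**Corollary 3.1** *Let $r\ge2$ not be a prime power and let $m\ge1$. Write points of $\Delta_{rm-1}$ as $\lambda=(\lambda_{kl})_{k\in[m],\,l\in[r]}$, and put $u_k=\sum_l\lambda_{kl}$. There are polynomial maps $w_k:\Delta\to\mathbb R^4$ such that*
$$\varphi(\lambda)=\Big(u,\ \sum_k\lambda_{k1}w_k(u)\Big)\in\Delta\times\mathbb R^4\tag{4}$$
*is an almost $r$-embedding.*

*Proof* Let $v$ be as in Theorem 3.2. Its image is compact and the $r$-divisible tuples form a closed set. So every map uniformly close to $v$ also avoids them.

As $\delta\to0$, the maps $u_kv_k(u)/\max(u_k,\delta)$ converge uniformly to $v_k$. Fix a small $\delta$ and approximate $v_k/\max(u_k,\delta)$ by a polynomial map $w_k$. Then $(u_kw_k(u))_k$ is never $r$-divisible.

Suppose that $\lambda^1,\dots,\lambda^r$ have disjoint supports and the same image under $\varphi$. They have the same $u$. If $u_k>0$, each support contains exactly one of the $r$ vertices $(k,l)$, with weight $u_k$. Let $c(k)$ be the index of the support containing $(k,1)$. If $u_k=0$, choose $c(k)$ arbitrarily. The second component of $\varphi(\lambda^j)$ is then $\sum_{c(k)=j}u_kw_k(u)$. These sums are all equal, which is a contradiction. □

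A point $x\in K$ is *weakly efficient* for $(f_i)_{i\in I}$ if no $y\in K$ has $f_i(y)<f_i(x)$ for all $i\in I$.

**Theorem 3.3** *Let $M$ be a Hadamard manifold of dimension $n\ge1$, and let $r\ge2$.*

(i) *If $r$ is a prime power, then $T(M,r)=(r-1)(n+1)+1$.*

(ii) *If $r$ is not a prime power, then $r(n-3)+1\le T(M,r)\le r(n+1)-1$.*

*More precisely, put $p=(r-1)(n+1)$ in case (i), and $p=r(n-3)$ in case (ii) with $n\ge4$. Then there are $p$ smooth functions with positive definite Hessians on a closed ball $K\subset M$ such that no point of $K$ is weakly efficient for $r$ pairwise disjoint nonempty subfamilies.*

*Proof* The upper bounds are Theorem 3.1. The lower bound in (ii) is trivial for $n\le3$. The other lower bounds follow from the last assertion, by taking $S\equiv K$, $A\equiv\{0\}$ and $F_i=f_i(y)-f_i(x)$, and applying Lemma 3.1. We first prove that assertion in $\mathbb R^n$.

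In case (i), take $r-1$ copies of $|x-b|^2$ for each vertex $b$ of an $n$-simplex, on a ball containing the simplex. The weakly efficient set of a subfamily is the convex hull of its vertices. A common point for $r$ subfamilies would have a positive barycentric coordinate, and so would require $r$ copies of one function.

In case (ii), put $m=n-3$ and identify the affine hull of $\Delta$ with $\mathbb R^{m-1}$. Let $b_1,\dots,b_m$ be the vertices of $\Delta$. Extend the maps $w_k$ of Corollary 3.1 from $\Delta$ to smooth maps with compact support. Put $w_{k1}=w_k$ and $w_{kl}=0$ for $l\ge2$. On $\mathbb R^{m-1}\times\mathbb R^4=\mathbb R^n$, define
$$f_{kl}(u,z)=|u-b_k|^2+\varepsilon\,|z-w_{kl}(u)|^2.$$

Choose $\rho$ larger than every $|b_k|$ and every $\sup|w_{kl}|$. Let $B$ be the closed ball of radius $2\rho$ about the origin. Uniformly on $B$, the Hessians have the block form
$$\begin{pmatrix}2I+O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&2\varepsilon I\end{pmatrix},$$
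so they are positive definite for small $\varepsilon$.

At a point of $\partial B$, either $|u|>\rho$ or $|z|>\rho$. Accordingly the direction $(-u,0)$ or $(0,-z)$ enters $B$, and for small $\varepsilon$ it strictly decreases every $f_{kl}$. So a point $(u,z)$ that is weakly efficient for a subfamily $I$ lies in the interior of $B$.

By Gordan's alternative, there are convex weights $\lambda$ supported in $I$ with $\sum\lambda_{kl}\nabla f_{kl}(u,z)=0$. This means
$$u=\sum\lambda_{kl}b_k+O(\varepsilon),\qquad z=\sum\lambda_{kl}w_{kl}(u).$$
Thus $(u,z)=\varphi(\lambda)+O(\varepsilon)$, uniformly. If $r$ disjoint subfamilies had a common weakly efficient point for arbitrarily small $\varepsilon$, compactness would contradict Corollary 3.1. Fix $\varepsilon$ for which there is no such point.

To pass to $M$ in either case, fix $o\in M$ and transfer the functions by the map $x\mapsto\exp_o(\delta x)$. It sends balls about the origin to geodesic balls, and weak efficiency is unaffected. As $\delta\to0$, the pulled-back metrics multiplied by $\delta^{-2}$ converge in $C^1$ on compact sets to the Euclidean metric. Hence the Riemannian Hessians are positive definite for small $\delta$. □

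**Remark 3.3** The lower bound in (ii) exceeds the value in (i) when $n\ge4r$. We do not determine the exact value of $T(M,r)$ in case (ii). The proof of Theorem 3.2 gives no explicit formula for the maps $v_k$.

## 4 Applications

We apply these results to vector quasi-variational inequalities, to vector optimization and to the topological Tverberg problem. For $r\ge2$, put $p_0=(r-1)(n+1)+1$ if $r$ is a prime power, and $p_0=r(n+1)-1$ otherwise.

### 4.1 Generalized vector quasi-variational inequalities

On a curved manifold the function $y\mapsto\langle z,\exp_x^{-1}y\rangle$ need not be affine [26], contrary to [4, Lemma 4.2]. Condition (iv) of Definition 3.1 lets us avoid this assumption.

**Theorem 4.1** *Let $K$ and $S$ satisfy (i) and (ii) of Definition 3.1. Let $V_1,\dots,V_p$ be set-valued vector fields on $K$ with compact graphs and nonempty convex values. If $p\ge p_0$, there are $\bar x\in S(\bar x)$, $\bar z_i\in V_i(\bar x)$ and pairwise disjoint nonempty sets $I_1,\dots,I_r$ such that*
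$$\max_{i\in I_j}\langle\bar z_i,\exp_{\bar x}^{-1}y\rangle\ge0,\qquad\forall y\in S(\bar x),\ \forall j\in[r].$$
*If $r$ is not a prime power and $n\ge4$, this can fail for $p=r(n-3)$, even for smooth strongly monotone gradient fields and $S\equiv K$.*

*Proof* Take $A=V_1\times\dots\times V_p$ and $F_i=\langle z_i,\exp_x^{-1}y\rangle$. The vectors in condition (iv) lie in the convex set $\{w:\langle z_i,w\rangle<0\}$, which omits $0$. So Theorem 3.1 applies.

For the second assertion, take the gradients of the functions in Theorem 3.3. By convexity, a solution for a group of gradients is weakly efficient for that group of functions. □

### 4.2 Vector optimization problems

**Theorem 4.2** *Let $f_1,\dots,f_p$ be continuous quasi-convex functions on a nonempty compact convex set $K\subseteq M$. If $p\ge p_0$, they can be partitioned into $r$ groups with a common weakly efficient point. If $r$ is a prime power, $p_0$ cannot be lowered. Otherwise it cannot be lowered by more than $4r-2$.*

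*Proof* Apply Lemma 3.1 and Theorem 3.1 to $F_i=f_i(y)-f_i(x)$. Unused functions can be added to any group. The remaining assertions follow from Theorem 3.3. □

### 4.3 The topological Tverberg problem

**Theorem 4.3** *Let $r\ge2$ not be a prime power and let $d\ge4$. There is a polynomial almost $r$-embedding*
$$\Delta_{r(d-3)-1}\longrightarrow\mathbb R^d$$
*all of whose fibres are convex.*

*Proof* Take (4) with $m=d-3$. Its target lies in an affine space of dimension $m+3=d$. The condition $u=\text{const}$ is linear in $\lambda$, and under this condition the second component of $\varphi$ is linear in $\lambda$. So the fibres are convex. □

**Remark 4.1** Theorem 4.3 improves the bound of [13] for every $d\ge3r+2$. It differs from the value $r(d+1)-2$ conjectured in [10] by $4r-1$, independently of $d$. The upper bound in Theorem 3.3 concerns equilibrium problems, and we do not assert it for arbitrary continuous maps.
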